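# How Much Does Bagging Smooth a Decision Stump?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bagging is often explained as the replacement of a hard decision by a smooth one. We determine how far this explanation extends to the least squares stump. We assume one covariate, a smooth model with a unique and nondegenerate best split, and responses with bounded conditional moments of all orders.

On the cube-root scale, the bagged stump converges to a random threshold function. Almost surely, this function has $s$ derivatives in $L^2$ for every $s<3/4$, and on no interval for any $s>3/4$. The critical order for a jump is $1/2$, so bagging gains exactly a quarter of a derivative. For subagging with fraction $a$, the critical order is $\pi/\{2(\pi-\arccos a)\}$. We prove this almost surely for $0<a\le 2/3$ and in mean square for all $0<a<1$.

We also find the subsample sizes $m$ at which smoothness returns. Measured over distances $m^{-\gamma}$ with $1/3<\gamma<1$, the slope of the subagged stump has its smooth limit in $L^1$ if and only if $m=o(n/\log n)$. For $m\sim\kappa n/\log n$ it is distorted by an explicit lognormal factor.

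**Heading:** Smoothness of bagged stumps

## 1 Introduction

A fitted tree jumps at its split points. Bagging [Breiman, 1996] averages over resampled data and thereby spreads each jump out. Bühlmann and Yu (2000) built their explanation of bagging on this effect. Suppose that $\hat d_n$ is asymptotically normal and that the bootstrap is consistent for it. Their Proposition 2.1 shows that, on the scale of the estimation error, bagging turns $\mathbb I_{[\hat d_n\le x]}$ into the analytic function $t\mapsto\Phi(t-N)$, with $N\sim\mathcal N(0,1)$.

The split point of a tree converges at the cube-root rate and is not covered by that result. In their section 3.1, Bühlmann and Yu expect a similarly smooth threshold for the bagged stump, and pose its exact analysis as an open problem. The question of smoothness arises again in Lopes (2019, Appendix F).

Let $L_i=(Y_i,X_i)$ $(i=1,\dots,n)$ be i.i.d. in $\mathbb R^2$.

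**Definition 1.1** *[Aggregated stump]. Draw a resample in one of two ways.*

*(I) Bagging: $n$ draws with replacement. In this case put $m=n/2$.*

*(II) Subagging: $m$ draws without replacement, where $m\to\infty$ and $\limsup m/n<1$.*

*Let $\hat\beta_\ell^*\mathbb I_{[x<\hat d^*]}+\hat\beta_u^*\mathbb I_{[x\ge\hat d^*]}$ be a least squares fit to the resample, over all three parameters [an empty cell gets level zero]. Its conditional expectation given the data is the aggregated stump $\hat\theta_n(x)$. We write $a_n=m/n$.*

We give two sharp limits to the smoothing explanation. Theorem 3.1 treats a fixed fraction $a$ and finds the order of smoothness of the limiting threshold in closed form. The order is always less than one, however smooth the model is. Theorem 4.1 treats general $m$. The classical condition $m=o(n)$ of Politis and Romano (1994) gives the aggregated stump a smooth deterministic limit. Its slope follows only if $m=o(n/\log n)$.

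The closest statistical work concerns limit laws. Banerjee and McKeague (2007) derived the limit law of the stump, correcting a constant in Bühlmann and Yu (2000). A sum of two independent Gaussian processes is known to govern the bootstrap in cube-root problems [Abrevaya and Huang, 2005; Sen, Banerjee and Woodroofe, 2010]. The match between bagging and half subagging appears for U-statistics in Buja and Stuetzle (2006). The form of our limit is therefore expected. Our contribution concerns its regularity, and the behavior of the actual estimator far below the cube-root scale.

On the probabilistic side, Cator (2012) used cone points to show that two imperfectly correlated Brownian motions share no local maximum. This yields continuity of the limiting threshold. Mallein and Miłoś (2018) proved that freezing a Brownian wall strictly changes the survival exponent of a second Brownian motion above it. They also use log-concavity, as we do. The lower bound in Theorem 3.1 adapts the fractional moment method of Kahane and Peyrière (1976). The scaling in Theorem 4.1 resembles that of marginally relevant disorder [Caravenna, Sun and Zygouras, 2017], although our proof rests on an entropy inequality of Fathi, Indrei and Ledoux (2016).

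Section 2 identifies the limiting threshold. Sections 3 and 4 state the two main results, and section 5 concludes. The longer proofs are in section 6.

## 2 The limiting threshold

Write $f(x)=\mathbb E[Y|X=x]$, $\sigma^2(x)=\mathrm{Var}(Y|X=x)$ and $\xi=Y-f(X)$. With the convention $0/0=0$, put

$$\Gamma(q,s,y)=\frac{s^2}{q}+\frac{(y-s)^2}{1-q},\qquad \tau(x)=\mathbb E\big(\mathbb I_{[X<x]},\,Y\mathbb I_{[X<x]},\,Y\big),\qquad \Psi=\Gamma\circ\tau .$$

The best stump with split $x$ has risk $\mathbb EY^2-\Psi(x)$. We make the following assumption.

(A1) (i) $X$ has a continuous distribution function, and $\sup_x\mathbb E[|Y|^k|X=x]<\infty$ for every $k$.

(ii) $\Psi$ has a unique maximizer $d^0$. The levels $\beta_\ell^0=\mathbb E[Y|X<d^0]$ and $\beta_u^0=\mathbb E[Y|X\ge d^0]$ satisfy $\Delta:=\beta^0_u-\beta^0_\ell\ne0$.

(iii) Near $d^0$, $X$ has a density $p_X$, and $p_X,f,\sigma^2(\cdot)$ are continuously differentiable. Moreover, $p:=p_X(d^0)>0$ and $\sigma:=\sigma(d^0)>0$.

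(iv) $V:=-\Psi''(d^0)/2>0$.

Binary responses are allowed. The example $f(x)=2+3x$ with uniform design and Gaussian noise, used by Bühlmann and Yu, satisfies (A1). The width of the unstable region is

$$r=r_n=\Big(\frac{4\Delta^2\sigma^2p}{V^2m}\Big)^{1/3}.$$

Let $B,B'$ be independent two-sided Brownian motions. For $0\le a<1$ define

$$Z=\sqrt a\,B+\sqrt{1-a}\,B',\qquad T=\mathrm{argmax}_t\{Z(t)-t^2\},\qquad F_a(t)=\mathbb P[T\le t\,|\,B].\tag{2.1}$$

Here $B$ represents the data and $B'$ the resampling. The maximizer is almost surely unique [Kim and Pollard, 1990]. It has Chernoff's density $g$, which is smooth and positive [Groeneboom, 1989].

We need an approximation that is accurate almost down to the spacing of the resampled points.

**Theorem 2.1** *[Coupling]. Assume (A1) and fix $\delta>0$. For each $n$, one can construct $B,B'$ together with the data and the resample so that, with $a=a_n$ in (2.1),*

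$$\hat d^*=d^0+rT+O_P(m^{-1+\delta}).$$

*The resampling indices are independent of $(L_1,\dots,L_n,B)$, and so is $B'$. Moreover,*

$$\mathbb E|\hat\beta^*_\ell-\beta^0_\ell|+\mathbb E|\hat\beta^*_u-\beta^0_u|\to0 .$$

Proof: See section 6.

**Corollary 2.1** *Assume (A1) and $a_n\to a\in[0,1)$. In this construction,*

$$\sup_t\big|\Delta^{-1}\{\hat\theta_n(d^0+rt)-\beta_\ell^0\}-F_a(t)\big|=o_P(1).$$

Proof: Put $T_n=(\hat d^*-d^0)/r$. The normalized predictor is uniformly within $o_P(1)$ of $\mathbb P[T_n\le t|L_1,\dots,L_n,B]$. The maximizer in (2.1) is almost surely continuous in the parameter at any given $a$. Hence $T_n-T=o_P(1)$ also when $T$ is formed with the limiting value $a$. Finally, $F_a$ is continuous, by Theorem 3.1(i) below for $a>0$ and because $F_0'=g$. □

In particular, bagging and half subagging have the same limit $F_{1/2}$.

## 3 Bagging and fraction subagging: the order of smoothness

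For a nonempty bounded open interval $J$, let

$$S_J(\varepsilon)=\int_J\{F_a(t+\varepsilon)-F_a(t-\varepsilon)\}^2\,dt .$$

For a hard threshold with its jump in $J$, this quantity would be of order $\varepsilon$. For the soft threshold $\Phi(\cdot-N)$ it would be of order $\varepsilon^2$. Recall that, for $0<s<1$, a bounded function $F$ belongs to the Sobolev space $H^s(J)$ if

$$\iint_{J\times J}|F(t)-F(t')|^2\,|t-t'|^{-1-2s}\,dt\,dt'<\infty .$$

**Theorem 3.1** *[Exact smoothness]. Let $0<a<1$ and*

$$\omega=\frac{\pi}{\pi-\arccos a}\in(1,2).$$

*(i) For every $J$, $\mathbb ES_J(\varepsilon)=\varepsilon^{\omega+o(1)}$ as $\varepsilon\to0$. Almost surely, $F_a$ is continuous and belongs to $H^s(J)$ for all $J$ and all $s<\omega/2$.*

*(ii) Suppose that $a\le2/3$. Then, almost surely, $S_J(\varepsilon)=\varepsilon^{\omega+o(1)}$ for all $J$. In particular, $F_a\notin H^s(J)$ for all $J$ and all $s>\omega/2$.*

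Proof: See section 6.

For bagging, $\omega=3/2$. In terms of $S_J$, the bagged stump thus lies exactly halfway between the hard and the soft threshold.

**Remark 3.1.** We have $S_J(\varepsilon)\le2\varepsilon\sup_{t\in J}\{F_a(t+\varepsilon)-F_a(t-\varepsilon)\}$. For $a\le2/3$, it follows that $F_a$ is strictly increasing and is on no interval Hölder continuous of order greater than $\omega-1$. For bagging this bound is $1/2$.

## 4 Small order subagging: the boundary $m=n/\log n$

If $m=o(n)$, the limit in Corollary 2.1 is smooth, with derivative $g$. We ask when the slope of the actual predictor is close to $g$. Fix $1/3<\gamma<1$ and put $h=m^{-\gamma}$. This covers every power of $m$ strictly between the width of the unstable region and the spacing of the resampled points. The normalized slope is

$$s_n(t)=\frac r\Delta\cdot\frac{\hat\theta_n(d^0+rt+h)-\hat\theta_n(d^0+rt-h)}{2h}.$$

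**Theorem 4.1** *[Critical subsample size]. Assume (A1), $1/3<\gamma<1$ and $(m\log n)/n\to\kappa\in[0,\infty]$. For finite $\kappa$, let*

$$\varsigma^2=\frac{4\kappa}{\pi}\Big(\gamma-\frac13\Big),\qquad \Lambda=\exp(\varsigma N-\varsigma^2/2),\qquad N\sim\mathcal N(0,1).$$

*For $\kappa=\infty$, let $\varsigma=\infty$ and $\Lambda=0$. Then, for every bounded Lipschitz function $\phi$,*

$$\int\phi\Big(\frac{s_n(t)}{g(t)}\Big)g(t)\,dt\to_P\mathbb E\phi(\Lambda).\tag{4.1}$$

*Moreover,*

$$\frac12\int|s_n(t)-g(t)|\,dt\to_P2\Phi(\varsigma/2)-1.\tag{4.2}$$

Proof: See section 6.

Passing to subsequences shows that, for any $m$ allowed in Definition 1.1,

$$\int|s_n-g|\to_P0\quad\text{if and only if}\quad m=o(n/\log n).$$

This boundary depends neither on the model nor on $\gamma$. For $n/\log n\ll m\ll n$, the rescaled predictor converges uniformly to a smooth, strictly increasing function, while its slope tends to zero in measure. Nearly all of its rise then occurs on a vanishing fraction of the unstable region.

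**Remark 4.1.** Up to the fitted levels, $s_n(t)$ averages the indicator of an interval of length $2h/r$, divided by that length. The variance bound in Proposition 3.1 of Bühlmann and Yu (2000) is therefore useful only if $(m/n)\,m^{\gamma-1/3}\to0$. Theorem 4.1 replaces this power of $m$ by a logarithm, and shows that the logarithm cannot be removed.

**Remark 4.2.** Proposition 6.1 below also applies with fixed $a\in(0,1)$. With Lebesgue's differentiation theorem it shows that, almost surely, $F_a'=0$ almost everywhere.

## 5 Conclusions

Aggregation does make the limiting stump continuous, but the analytic soft threshold of the asymptotically normal case does not carry over. Under (A1), bagging gains a quarter of a derivative in $L^2$ and no more. At the resolutions studied here, subagging recovers the smooth slope exactly when $m=o(n/\log n)$.

Our results concern one split and the ideal aggregate, without Monte Carlo error. For $2/3<a<1$, the lower bound on $S_J$ is proved only in expectation. We do not decide the endpoint $s=\omega/2$, and we do not treat resolutions $h\le1/m$.

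## 6 Proofs

The coupling is proved last, and its proof uses none of the other results. Throughout,

$$\lambda=\log(1/\varepsilon),\qquad I_u=[u-\varepsilon,u+\varepsilon],\qquad \hat Z(t)=Z(t)-t^2,\qquad \zeta(t)=\min(t^2,M^2),$$

where $M$ is chosen in each proof. We write $\mu$ for the conditional law of $T$ given $B$. The Cameron–Martin norm is given by $\|v\|^2=\int v'(t)^2dt$, and $\langle v,B\rangle=\int v'\,dB$. Constants $c,C$ may change from line to line.

**Proof of Theorem 3.1:**

We begin with two survival exponents. Put $\omega_2=\omega$ and $\omega_3=(3\omega-1)/2$. For $a=1/2$, the cones below are those of the Brownian pursuit problem, cf. Ratzkin and Treibergs (2009).

**Lemma 6.1** *Let $z_1,z_2,z_3$ be standard Brownian motions, jointly Gaussian with pairwise correlation $a$. Let $P_k(x)=\mathbb P[z_i(s)\le x\text{ for all }s\le1,\ i\le k]$. For $0<x\le1$, we have $cx^{\omega}\le P_2(x)\le Cx^\omega$. If $a\le2/3$, then also $P_3(x)\le Cx^{\omega_3}$.*

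Proof: Brownian motion started at a fixed point of an open convex polyhedral cone in $\mathbb R^k$ stays in it until time $t$ with probability asymptotic to $ct^{-\nu/2}$. Here $\nu>0$, and $\nu(\nu+k-2)$ is the first Dirichlet eigenvalue of the spherical section [Bañuelos and Smits, 1997].

By scaling, $P_k(x)$ is of order $x^\nu$ for the cone $\{y:n_i\cdot y>0,\ i\le k\}$, where the $n_i$ are unit vectors with mutual inner products $a$. For $k=2$ this is a wedge of angle $\pi-\arccos a$, so $\nu=\omega$.

For $k=3$, let $e_1,e_2,e_3$ be unit vectors along the edges of the cone. Inverting the Gram matrix of the $n_i$ gives $e_i\cdot e_j=-a/(1+a)$ for $i\ne j$. Hence

$$\sum_i(e_i\cdot w)^2\le\frac{1+2a}{1+a}|w|^2\qquad(w\in\mathbb R^3).$$

Let $\phi$ be smooth with compact support in the spherical section. Each orbit of the rotations about $e_i$ meets this section within an arc of angle $\pi/\omega$. Wirtinger's inequality on these orbits gives

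$$\int\{e_i\cdot(y\times\nabla\phi)\}^2\ge\omega^2\int\phi^2 ,$$

with integrals and gradient taken on the sphere. Summing over $i$ yields $\nu(\nu+1)\ge3\omega^2(1+a)/(1+2a)$.

This bound is at least $\omega_3(\omega_3+1)=(9\omega^2-1)/4$ exactly when $3\omega^2(2a-1)\le2a+1$. That is clear for $a\le1/2$. For $1/2<a\le2/3$ it follows from $\omega\le3/2$. □

We use the following fact repeatedly. If $\mathbb P_1$ is obtained from $\mathbb P$ by a fixed Cameron–Martin shift, Hölder's inequality gives

$$\mathbb EA\le C_b(\mathbb E_1A)^{1/b}\qquad\text{for all random variables }0\le A\le1\text{ and all }b>1,\tag{6.1}$$

and likewise with the two measures exchanged. Such a shift therefore preserves exponents of $\varepsilon$.

By covering and inclusion, it suffices to treat one interval $J$ with rational endpoints and length at most $1/4$. Write $S=S_J(\varepsilon)=\int_J\mu(I_u)^2du$. Choose $M$ with $J\subset[-M+2,M-2]$.

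*Step 1: lower bound for the mean.* Form $(\hat Z_1,T_1)$ and $(\hat Z_2,T_2)$ with the same $B$ and independent copies of $B'$. Then $\mathbb E\mu(I_u)^2=\mathbb P[T_1,T_2\in I_u]$. Both maximizers lie in $I_u$ if the following hold for $i=1,2$:

- $\hat Z_i(u)-\hat Z_i(u\pm\varepsilon)>\sqrt\varepsilon$ for both signs;
- $\hat Z_i(t)-\hat Z_i(u+\varepsilon)\le\sqrt\varepsilon$ for all $t\ge u+\varepsilon$;
- $\hat Z_i(t)-\hat Z_i(u-\varepsilon)\le\sqrt\varepsilon$ for all $t\le u-\varepsilon$.

These three events are independent. The first has probability at least $c$. Each of the others has probability at least

$$\mathbb P[z_i(s)+2Ms-s^2\le\sqrt\varepsilon\text{ for all }s\ge0,\ i=1,2].$$

Gaussian variables with nonnegative covariances are associated [Pitt, 1982]. This probability is therefore at least the product of the probabilities for $s\le1$ and for $s\ge1$. The second factor is bounded away from zero. The first is $\varepsilon^{\omega/2+o(1)}$, by Lemma 6.1 and (6.1). Thus $\mathbb ES\ge\varepsilon^{\omega+o(1)}$.

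*Step 2: upper bound for the mean.* Let $\mathbb P_1$ be the measure under which $B-\zeta/\sqrt a$ and $B'$ are independent Brownian motions. Conditional probabilities given $B$ are unchanged, and $\hat Z$ is now a Brownian motion on $[-M,M]$. Consider the event

$$\mathcal O=\big\{|\hat Z(s)-\hat Z(t)|\le\lambda\max(|s-t|,\varepsilon)^{1/2}\text{ for all }s,t\in[-M,M]\big\}.$$

A union bound over a grid of mesh $\varepsilon$ gives $\mathbb P_1[\mathcal O^c]\le C\varepsilon^{-2}e^{-c\lambda^2}$. This is smaller than any power of $\varepsilon$. In bounding moments we may thus replace $S$ by

$$S'=\int_J\mu_u^2\,du,\qquad \mu_u=\mathbb P[T\in I_u,\ \mathcal O\,|\,B].$$

For $\varepsilon\le\delta\le\delta'\le1$, let $\Pi(u;\delta,\delta')$ be the conditional probability given $B$ of the event

$$\hat Z(u\pm s)-\hat Z(u\pm\delta)\le2\lambda\sqrt\delta\qquad\text{for all }s\in[\delta,\delta']\text{ and both signs}.$$

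This event occurs whenever $\mathcal O$ holds and $|T-u|\le\delta$. It involves only increments on the two intervals $\delta\le|t-u|\le\delta'$. Events that use nonoverlapping intervals are conditionally independent given $B$, and their conditional probabilities are independent under $\mathbb P_1$. Taking $k$ copies of $B'$ and applying Lemma 6.1 on each side gives

$$\mathbb E_1\Pi(u;\delta,\delta')^k\le C\lambda^C(\delta/\delta')^{\omega_k}.\tag{6.2}$$

This holds for $k=2$, and for $k=3$ if $a\le2/3$ [it is trivial when $\delta>\delta'/2$].

Since $\mu_u\le\Pi(u;\varepsilon,1)$, (6.1) and (6.2) give $\mathbb ES\le\varepsilon^{\omega+o(1)}$. Apply Markov's inequality and Borel–Cantelli along $\varepsilon=2^{-j}$, and use that $S$ is monotone in $\varepsilon$. This gives $S\le\varepsilon^{\omega+o(1)}$ almost surely. An atom of $\mu$ in $J$ would force $S\ge c\varepsilon$, so there is none. The Sobolev integral over $J$ converges if $\int_0^1S_J(\varepsilon)\varepsilon^{-1-2s}d\varepsilon$ does. The bound on $S_J$ passes to all bounded intervals by covering, and (i) follows.

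*Step 3: the moment of order $3/2$.* Now let $a\le2/3$. For $u\in J$, partition $J$ into the set $\{u':|u'-u|\le4\varepsilon\}$ and the $O(\lambda)$ shells

$$J_\delta(u)=\{u'\in J:\delta<|u'-u|\le2\delta\},\qquad\delta=4\varepsilon,8\varepsilon,\ldots,\quad\delta\le1/4.$$

Write $(S')^{3/2}=\int_J\mu_u^2(S')^{1/2}du$, and use subadditivity of the square root over this partition. For $u'\in J_\delta(u)$,

$$\mu_u\le\Pi(u;\varepsilon,\delta/2)\,\Pi(u;3\delta,1),\qquad \mu_{u'}\le\Pi(u';\varepsilon,\delta/2)\,\Pi(u;3\delta,1).$$

The three different factors use increments at distances from $u$ in $[0,\delta/2]$, $[\delta/2,5\delta/2]$ and $[3\delta,1]$. Independence, Jensen's inequality and (6.2) give

$$\mathbb E_1\Big[\mu_u^2\Big(\int_{J_\delta(u)}\mu_{u'}^2du'\Big)^{1/2}\Big]\le C\lambda^C\,\delta^{\omega_3}\,(\varepsilon/\delta)^{\omega}\,\{\delta(\varepsilon/\delta)^\omega\}^{1/2}=C\lambda^C\varepsilon^{3\omega/2}.$$

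On the central set, both $\mu_u$ and $\mu_{u'}$ are at most $\Pi(u;5\varepsilon,1)$, which leads to the same bound. Summing and using (6.1), we get $\mathbb ES^{3/2}\le\varepsilon^{3\omega/2+o(1)}$. By Hölder's inequality and Step 1,

$$\mathbb P[S\ge\tfrac12\mathbb ES]\ge\frac{(\mathbb ES/2)^3}{(\mathbb ES^{3/2})^2}\ge\varepsilon^{o(1)}.\tag{6.3}$$

*Step 4: from (6.3) to probability one.* The variable $\psi(B)=S/(2\varepsilon)$ is the conditional expectation of

$$(2\varepsilon)^{-1}\,\mathrm{Leb}\{u\in J:T_1,T_2\in I_u\}\in[0,1].$$

Shifting $B$ by $v$ has the same effect as shifting both copies of $B'$ by $\sqrt{a/(1-a)}\,v$. The Neyman–Pearson lemma for a Gaussian shift therefore gives

$$\Phi^{-1}(\psi(B+v))\ge\Phi^{-1}(\psi(B))-c_a\|v\|,\qquad c_a=\sqrt{2a/(1-a)}.$$

Let $\mathcal A$ be the set of paths $B$ for which the event in (6.3) occurs. By the Gaussian isoperimetric inequality [Borell, 1975], the set $\mathcal A+\{v:\|v\|\le x\}$ has probability at least $\Phi(\Phi^{-1}(\mathbb P[\mathcal A])+x)$.

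Take $x=\eta\sqrt\lambda$ with $\eta>0$ fixed. By (6.3), $\Phi^{-1}(\mathbb P[\mathcal A])\ge-o(\sqrt\lambda)$. Hence, for small $\varepsilon$ and outside an event of probability at most $\varepsilon^{\eta^2/3}$,

$$\Phi^{-1}(\psi(B))\ge-\big\{\sqrt{2(\omega-1)}+c_a\eta+o(1)\big\}\sqrt\lambda .$$

Apply Borel–Cantelli along $\varepsilon=2^{-j}$, use monotonicity, and let $\eta\to0$. This gives $S\ge\varepsilon^{\omega+o(1)}$ almost surely. Applied to an interval whose closure lies inside $J$, the bound makes the Sobolev integral over $J$ diverge for $s>\omega/2$. □

**Proof of Theorem 4.1:**

We first prove the corresponding statement for the model (2.1). Put $\rho(u)=\mu(I_u)/(2\varepsilon)$.

**Proposition 6.1** *Let $\varepsilon\to0$, and let $a\in(0,1)$ vary so that $4a\lambda/\pi\to\varsigma^2\in[0,\infty]$. Define $\Lambda$ from $\varsigma$ as in Theorem 4.1. Then $\int\phi(\rho/g)g\to_P\mathbb E\phi(\Lambda)$ for every bounded Lipschitz $\phi$.*

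The plan is to dominate the law of $Z$ given $T\in I_u$ by a log-concave law. Seen through $B$, such a law is close to a pure shift when $a$ is small.

**Lemma 6.2** *Under $\mathbb P_0$, let $Z,W$ be independent two-sided Brownian motions, and let $B=\sqrt aZ+\sqrt{1-a}\,W$. Let $\mathbb Q=q(Z)\mathbb P_0$ be a probability measure with $H=\mathbb E_{\mathbb Q}\log q<\infty$. Suppose that, along increasing finite grids with dense union, the marginals of $Z$ under $\mathbb Q$ have log-concave densities relative to those under $\mathbb P_0$. Put $v=\mathbb E_{\mathbb Q}Z$ and $\bar q=\mathbb E_0[q|B]$. Then:*

*(i) $\mathrm{Var}_{\mathbb Q}(\mathbb E_{\mathbb Q}[\chi(Z)|B])\le a\,\mathrm{Var}_{\mathbb Q}(\chi(Z))$ for bounded $\chi$;*

*(ii) $\mathbb E_0\big|\bar q-\exp(\sqrt a\langle v,B\rangle-a\|v\|^2/2)\big|\le a\sqrt{2H}$;*

*(iii) under $\mathbb Q$, $\langle v,B\rangle$ has mean $\sqrt a\|v\|^2$ and variance at most $\|v\|^2$.*

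Proof: By martingale convergence along the grids, and Fatou's lemma for the variance in (iii), it suffices to treat standard Gaussian vectors and log-concave $q$. Then $\bar q$ is log-concave by Prékopa's theorem.

A law with log-concave density relative to $\mathcal N(y,cI)$ satisfies $\mathrm{Var}(\chi)\le c\,\mathbb E|\nabla\chi|^2$ [Brascamp and Lieb, 1976]. Under $\mathbb Q$, this applies to $B$ with $c=1$, which proves (iii). It also applies to $Z$ given $B$, with $c=1-a$.

For (i), put $\bar\chi(B)=\mathbb E_{\mathbb Q}[\chi|B]$. Differentiation gives $\nabla\bar\chi=\sqrt a(1-a)^{-1}\mathrm{Cov}_{\mathbb Q}(\chi,Z|B)$. Therefore

$$\mathrm{Var}_{\mathbb Q}\bar\chi\le\mathbb E_{\mathbb Q}|\nabla\bar\chi|^2\le\frac a{1-a}\mathbb E_{\mathbb Q}\mathrm{Var}_{\mathbb Q}(\chi|B)=\frac a{1-a}\big(\mathrm{Var}_{\mathbb Q}\chi-\mathrm{Var}_{\mathbb Q}\bar\chi\big).$$

Rearranging proves (i).

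For (ii), consider the $\mathbb Q$-law of $\sqrt b(Z-v)+\sqrt{1-b}\,W$, $0<b<1$. Let $H(b)$ and $I(b)$ be its entropy and Fisher information relative to the standard Gaussian law. This law is centered and satisfies the Poincaré inequality with constant one. For such laws, Theorem 1 of Fathi, Indrei and Ledoux (2016) states that $H(b)\le I(b)/4$.

De Bruijn's identity now gives $H'(b)=I(b)/(2b)\ge2H(b)/b$, so $H(b)/b^2$ is nondecreasing. Data processing gives $H(b)\le H-|v|^2/2$. Letting $b\to1$ yields $H(a)\le a^2H$. But $H(a)$ is the entropy of the $\mathbb Q$-law of $B$ relative to $\mathcal N(\sqrt av,I)$. Pinsker's inequality gives (ii). □

*The reference laws.* In (2.1), put $W=\sqrt{1-a}\,B-\sqrt aB'$, which is independent of $Z$. Let

$$\tilde Z=Z-\zeta,\qquad\tilde B=\sqrt a\tilde Z+\sqrt{1-a}\,W=B-\sqrt a\,\zeta .$$

Let $\mathbb P_0$ be the measure under which $\tilde Z$ and $W$ are independent Brownian motions. The density $D=d\mathbb P/d\mathbb P_0$ is a function of $\tilde Z$ that does not depend on $a$. For $\varepsilon\le1/2$, define

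$$x_u^\pm(s)=\tilde Z(u\pm\varepsilon)-\tilde Z(u\pm s),\qquad\varepsilon\le s\le1.$$

Let $R$ be a three-dimensional Bessel process started at zero. It is the Doob transform of Brownian motion killed at zero. Hence the law of $(R_s-R_\varepsilon)_{\varepsilon\le s\le1}$ has Wiener density

$$q(x)=\mathbb E\Big[\frac{R_\varepsilon+x(1)}{R_\varepsilon}\,\mathbb I_{[R_\varepsilon+\min x>0]}\Big].\tag{6.4}$$

On a grid $\varepsilon=t_0<\dots<t_k=1$, with $x_0=0$, the relative marginal density is proportional to

$$\int y\,e^{-y^2/(2\varepsilon)}(y+x_k)\prod_{j=1}^k\Big(1-\exp\Big\{-\frac{2(y+x_{j-1})(y+x_j)}{t_j-t_{j-1}}\Big\}\Big)\mathbb I_{[y+\min_jx_j>0]}\,dy .$$

The function $w\mapsto\log(1-e^{-w^2})$ is concave and increasing on $(0,\infty)$, and the geometric mean is concave. So the integrand is jointly log-concave, and by Prékopa's theorem the integral is log-concave.

Lemma 6.2 therefore applies to $(\tilde Z,\tilde B)$ and $\mathbb Q_u=q_u\mathbb P_0$, where $q_u=q(x_u^+)q(x_u^-)$. The drift of $R$ is $1/R$, and $\mathbb ER_s^{-2}=1/s$. Girsanov's formula and convexity of entropy give $H\le\lambda$. Since $\mathbb ER_s=\sqrt{8s/\pi}$, the mean $v_u=\mathbb E_{\mathbb Q_u}\tilde Z$ satisfies

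$$|v_u'(t)|=\Big(\frac2{\pi|t-u|}\Big)^{1/2}\mathbb I_{[\varepsilon<|t-u|<1]},\qquad\|v_u\|^2=\frac{4\lambda}\pi.\tag{6.5}$$

Let $U$ be $T$ plus an independent variable uniform on $[-\varepsilon,\varepsilon]$. Then $\rho$ is the conditional density of $U$ given $B$. Relative to $\mathrm{Leb}\times\mathbb P_0$, the law of $(U,\tilde Z,W)$ has density $k_u=D\,\mathbb I_{[T\in I_u]}/(2\varepsilon)$.

**Lemma 6.3** *For every $\eta>0$ there are constants $M,K$, independent of $a$ and $\varepsilon$, with the following property. There is an event $G$, determined by $(U,\tilde Z)$ and with $\mathbb P[G]\ge1-\eta$, such that the restriction $k_u^G$ of $k_u$ to $G$ satisfies*

$$k^G_u\le Kq_u\mathbb I_{[|u|\le M]}.$$

Proof: Choose $M$, and then $M'$, so that $E=\{|T|\le M-2,\ D\le M'\}$ has probability at least $1-\eta/2$. Let $O$ be the oscillation of $\tilde Z$ on $I_u$. Put $b^\pm=-\min x_u^\pm$ and $y^\pm=x_u^\pm(1)+b^\pm$.

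On $E\cap\{T\in I_u\}$, the point $T$ maximizes $\tilde Z$ over $[u-1,u+1]$. Hence $b^\pm\le O$. From (6.4),

$$q(x_u^\pm)\ge y^\pm\,\mathbb E[R_\varepsilon^{-1};R_\varepsilon>b^\pm]=y^\pm\sqrt{2/(\pi\varepsilon)}\;e^{-(b^\pm)^2/(2\varepsilon)}.$$

Let $G=E\cap\{O^2\le A\varepsilon,\ \min(y^+,y^-)\ge1/A\}$, evaluated at $u=U$. The asserted bound then holds with $K=M'A^2e^A$.

Under $\mathbb P_0$, the variables $O$, $(b^+,y^+)$ and $(b^-,y^-)$ are independent. By the reflection principle, the densities of $b^\pm$ and of $(b^\pm,y^\pm)$ are bounded uniformly in $\varepsilon\le1/2$. Thus

$$\mathbb P[E\setminus G]\le CMM'\varepsilon^{-1}\big\{\mathbb E_0[O^2;O^2>A\varepsilon]+A^{-1}\mathbb E_0O^2\big\}.$$

The law of $O^2/\varepsilon$ is fixed and has finite mean. So the right side is at most $\eta/2$ for large $A$. □

*Proof of Proposition 6.1.* Fix $\eta$ and apply Lemma 6.3. First let $\varsigma<\infty$. Then $a\to0$ and $a^2\lambda\to0$. Put

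$$c(u)=\mathbb E_0k_u^G,\qquad\mathcal E_u=\exp\big(\sqrt a\langle v_u,\tilde B\rangle-a\|v_u\|^2/2\big).$$

Parts (i) and (ii) of Lemma 6.2, with $\chi=k_u^G/q_u\in[0,K]$, give

$$\int\mathbb E_0\big|\mathbb E_0[k_u^G|B]-c(u)\mathcal E_u\big|\,du\le2MK\sqrt a+a\sqrt{2\lambda}\to0 .$$

Three further comparisons lead from here to $\rho$ and $g$.

- Replacing $k_u^G$ by $k_u$ costs at most $\eta$ in this norm.
- The density of $U$ tends to $g$ in $L^1$, so $\int|c-g|\le\eta+o(1)$.
- By Bayes' formula, $\mathbb E_0[k_u|B]=\rho(u)\mathbb E_0[D|B]$. Since $\|\sqrt a\zeta\|\to0$, we have $\mathbb E_0|\mathbb E_0[D|B]-1|\to0$.

As $\int\rho=1$, these imply

$$\limsup\mathbb E_0\int|\rho(u)-g(u)\mathcal E_u|\,du\le2\eta.\tag{6.6}$$

By (6.5), each $\mathcal E_u$ converges in law to $\Lambda$ under $\mathbb P_0$. For fixed $u\ne u'$, the integral $\int v_u'v_{u'}'$ stays bounded as $\varepsilon\to0$. Since $a\to0$, the variables $\mathcal E_u$ and $\mathcal E_{u'}$ are asymptotically independent. Dominated convergence of the first two moments gives

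$$\int\phi(\mathcal E_u)g(u)\,du\to\mathbb E\phi(\Lambda)\quad\text{in }L^2(\mathbb P_0).$$

The laws of $B$ under $\mathbb P$ and $\mathbb P_0$ merge in total variation. With (6.6), we obtain

$$\limsup\mathbb E\Big|\int\phi(\rho/g)g-\mathbb E\phi(\Lambda)\Big|\le2\eta\,\mathrm{Lip}(\phi).$$

Letting $\eta\to0$ settles this case.

Now let $\varsigma=\infty$, and put $\mathcal A_u=\{\langle v_u,\tilde B\rangle\ge\sqrt a\|v_u\|^2/2\}$. By Chebyshev's inequality, Lemma 6.2(iii) and (6.5), both $\mathbb P_0[\mathcal A_u]$ and $\mathbb Q_u[\mathcal A_u^c]$ are at most $\pi/(a\lambda)\to0$. By (6.1), $\mathbb P[\mathcal A_u]\to0$ uniformly in $u$. Bound $\min(\rho,g)$ by $g$ on $\mathcal A_u$ and by $\rho$ on its complement. Lemma 6.3 then gives

$$\mathbb E\int\min(\rho,g)\le\int g(u)\mathbb P[\mathcal A_u]\,du+\eta+K\int_{-M}^M\mathbb Q_u[\mathcal A_u^c]\,du=\eta+o(1).$$

Thus $\int\min(\rho/g,1)\,g\to_P0$, which proves the assertion with $\Lambda=0$. □

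*Transfer to the estimator.* Use Theorem 2.1 with $\delta<1-\gamma$. Put $\varepsilon=h/r$, $T_n=(\hat d^*-d^0)/r$ and $\Delta^*=\hat\beta^*_u-\hat\beta^*_\ell$. Given $(L_1,\dots,L_n,B)$, the variables $s_n(t)$ and $\rho(t)$ are the conditional expectations of

$$\frac{\Delta^*}{2\varepsilon\Delta}\mathbb I_{[t-\varepsilon<T_n\le t+\varepsilon]}\qquad\text{and}\qquad\frac1{2\varepsilon}\mathbb I_{[T\in I_t]},$$

respectively. Hence

$$\mathbb E\int|s_n-\rho|\le\mathbb E|\Delta^*/\Delta-1|+\mathbb E\min(2,|T_n-T|/\varepsilon)\to0 .$$

We have $\lambda=(\gamma-1/3)\log m+O(1)$. If $\kappa>0$, then $\log m\sim\log n$, and if $\kappa=0$, then $a_n\log m\to0$. In either case $4a_n\lambda/\pi\to\varsigma^2$, and (4.1) follows from Proposition 6.1.

Finally, $\frac12\int|\rho-g|=\int(1-\rho/g)_+\,g$ and $\mathbb E(1-\Lambda)_+=2\Phi(\varsigma/2)-1$. This gives (4.2). □

**Proof of Theorem 2.1:**

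Given the data, the resampling noise accumulates variance at an irregular rate. The next lemma corrects for this by a dyadic construction.

**Lemma 6.4** *Let $N\le m$ be a power of two, $k>2$ and $A\ge1$. Let $U_1,\dots,U_N$ be independent and centered, with $\sum_j\mathbb E|U_j|^k\le m$. For each block $I$ of consecutive indices, suppose that $v(I)=\sum_{j\in I}\mathrm{Var}(U_j)$ satisfies*

$$\big|v(I)-|I|\big|\le A|I|^{1/2}.\tag{6.7}$$

*Then the $U_j$ can be coupled with a standard Brownian motion $W$ so that*

$$\max_{j\le N}|U_1+\dots+U_j-W(j)|=O_P(m^{1/k}+A\log^2m),$$

*uniformly over all such arrays.*

Proof: By Sakhanenko (1985), there is a coupling with independent centered Gaussian variables $G_j$ of the same variances such that

$$\mathbb E\max_j\Big|\sum_{i\le j}(U_i-G_i)\Big|^k\le C_k\sum_j\mathbb E|U_j|^k .$$

Write $G(I)=\sum_{j\in I}G_j$. For a dyadic block $I$ with halves $I'$ and $I''$,

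$$G(I')=\frac{v(I')}{v(I)}G(I)+\Big(\frac{v(I')v(I'')}{v(I)}\Big)^{1/2}N_I .$$

The $N_I$ and the standardized total sum are independent standard normal variables. [Where a variance vanishes, we supply an extra normal variable. If $v(I)=0$, we read the two coefficients as $1/2$ and $0$.] Define increments $W(I)$ from the same normal variables, with $v(I)$ replaced by $|I|$, and interpolate by Brownian bridges.

Treating $|I|\ge4A^2$ and $|I|<4A^2$ separately, (6.7) gives

$$\Big|\frac{v(I')}{v(I)}-\frac12\Big|v(I)^{1/2}+\Big|\Big(\frac{v(I')v(I'')}{v(I)}\Big)^{1/2}-\frac{|I|^{1/2}}2\Big|\le CA .$$

With probability tending to one, all $N_I$ and all standardized $G(I)$ are at most $C\sqrt{\log m}$ in absolute value. The error $|G-W|$ on either half of $I$ is then at most $\frac12|G(I)-W(I)|+CA\sqrt{\log m}$. On the whole index set it is at most $CA\sqrt{\log m}$. By induction, it is $O(A\sqrt{\log m})$ on every dyadic block. Each initial segment is a union of $O(\log m)$ such blocks. □

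Write $a=a_n$. For bagging, let $w_i$ be the multiplicity of $L_i$ in the resample. For subagging, let $w_i$ be $1/a$ times the inclusion indicator. Put $P^*\phi=n^{-1}\sum_iw_i\phi(L_i)$ and $P\phi=\mathbb E\phi(L_1)$. The maximal inequality for VC classes [van der Vaart and Wellner, 1996, Theorem 2.14.1] gives

$$\mathbb E\sup_x\big|(P^*-P)(\phi\,\mathbb I_{[X<x]})\big|^2\le CP\phi^2/m.\tag{6.8}$$

For subagging this is the i.i.d. inequality. For bagging, apply it once given the data and once to the data.

Let $\tau^*$ be the $P^*$-version of $\tau$, and put $e=\tau^*-\tau$. The split $\hat d^*$ maximizes $\Psi^*=\Gamma\circ\tau^*$.

*Step 1: consistency.* Apply (6.8) with $\phi=1,Y,Y^2$. By Cauchy–Schwarz, each term of $\Gamma$ is at most the integral of $Y^2$ over the corresponding cell. This controls cells of small probability, and on the remaining range $\Gamma$ is locally Lipschitz. Hence $\mathbb P[\sup|\Psi^*-\Psi|>\eta]\le C_\eta/m$ for each $\eta>0$.

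The function $\Psi$ is continuous and tends to $(\mathbb EY)^2<\Psi(d^0)$ at $\pm\infty$, so its maximum is well separated. Thus all three fitted parameters are within $\eta$ of their targets, except with probability $C_\eta/m$.

The fitted levels are bounded by the largest resampled $|Y_i|$. Its second moment is $O(m^{1/2})$, because $\mathbb EY^4<\infty$. Cauchy–Schwarz now gives the asserted $L^1$ convergence of the levels.

*Step 2: local expansion.* Since $\sup|e|=O_P(m^{-1/2})$, Taylor's formula gives, uniformly near $d^0$,

$$\begin{aligned}\Psi^*(x)-\Psi^*(d^0)={}&\Psi(x)-\Psi(d^0)+\{\nabla\Gamma(\tau(x))-\nabla\Gamma(\tau(d^0))\}\cdot e(d^0)\\&+\nabla\Gamma(\tau(x))\cdot\{e(x)-e(d^0)\}+O_P(1/m).\end{aligned}\tag{6.9}$$

By (6.8), $\mathbb E\sup_{|x-d^0|\le b}|e(x)-e(d^0)|^2\le Cb/m$ for small $b$. Summation over dyadic shells, as in Lemma 4.1 of Kim and Pollard (1990), gives

$$|e(x)-e(d^0)|\le\eta(x-d^0)^2+O_P(m^{-2/3})$$

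for each $\eta>0$. With (6.9) and $V>0$, this shows that $T_n=(\hat d^*-d^0)/r=O_P(1)$.

Now let $x=d^0+rt$ with $|t|\le M$, and put $\chi_x=\mathbb I_{[X<x]}-\mathbb I_{[X<d^0]}$. In the second line of (6.9), replacing $\tau(x)$ by $\tau(d^0)$ costs $O_P(1/m)$. The equation $\Psi'(d^0)=0$ gives $f(d^0)=(\beta^0_\ell+\beta^0_u)/2$. The term therefore becomes

$$-2\Delta(P^*-P)[(Y-f(d^0))\chi_x].$$

By (6.8), replacing $Y-f(d^0)$ by $\xi$ costs $O_P((r^3/m)^{1/2})=O_P(1/m)$. Since $Vr^2=2|\Delta|\sigma(pr/m)^{1/2}$, we obtain

$$\frac{\Psi^*(d^0+rt)-\Psi^*(d^0)}{Vr^2}=Z_n(t)-t^2+b_n(t)+O_P(m^{-1/3}),\tag{6.10}$$

uniformly on $[-M,M]$, where

$$Z_n(t)=-\frac{\mathrm{sign}(\Delta)}{\sigma\sqrt{mpr}}\sum_iaw_i\xi_i\,\chi_{d^0+rt}(X_i).$$

The function $b_n$ comes from the first line of (6.9). Its Lipschitz constant on $[-M,M]$ is $o(1)+O_P(m^{-1/6})$, because $\tau$ and $\Psi$ are twice continuously differentiable near $d^0$.

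*Step 3: coupling of $Z_n$.* On each side of $d^0$, take $N$ consecutive cells $\mathcal C_j$ of length $1/(mp)$. Here $N$ is a power of two of order $m^{2/3}\log m$. The cells together contain $K=o_P(n)$ observations.

Given the data, the weights of these observations are within $O(K/n)$ in total variation of i.i.d. weights. For subagging, these are Bernoulli$(a)$ variables divided by $a$ [Diaconis and Freedman, 1980]. For bagging, they are Poisson$(1)$ variables, by Poisson approximation of the total count. We may thus use the i.i.d. weights in $Z_n$. In both cases they have mean $1$ and variance $1/a-1$.

Define

$$U_j=\frac{\sqrt a}\sigma\sum_{X_i\in\mathcal C_j}\xi_i,\qquad U_j'=\frac a{\sigma\sqrt{1-a}}\sum_{X_i\in\mathcal C_j}(w_i-1)\xi_i .$$

Then $\sigma^{-1}\sum_{X_i\in\mathcal C_j}aw_i\xi_i=\sqrt aU_j+\sqrt{1-a}\,U_j'$. Given the covariates, the $U_j$ are independent and centered. Given all the data, so are the $U_j'$. The respective conditional variances are

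$$a\sigma^{-2}\sum_{X_i\in\mathcal C_j}\sigma^2(X_i)\qquad\text{and}\qquad a\sigma^{-2}\sum_{X_i\in\mathcal C_j}\xi_i^2 .$$

By Rosenthal's inequality, each unconditional moment of $U_j$, of $U_j'$ and of $\sum_{X_i\in\mathcal C_j}aw_i|\xi_i|$ is bounded uniformly in $j$ and $n$. Over a block of $l$ cells, either sum of conditional variances has $k$-th absolute central moment at most $C_kl^{k/2}$. Its mean is

$$l\{1+O(m^{-1/3}\log m)\}=l+O(l^{1/2}\log^{3/2}m).$$

Fix a small $\eta>0$ and take $k$ large. By Markov's inequality and a union bound over the blocks, both arrays satisfy the hypotheses of Lemma 6.4 conditionally, with $A=m^\eta$ and with probability tending to one.

Apply the lemma on both sides of $d^0$, to $(U_j)$ given the covariates and to $(U_j')$ given the data. Use independent auxiliary randomness for the two constructions, and fresh Brownian motions where the hypotheses fail. Rescale time by $mpr$ and space by $\sqrt{mpr}$, adjust signs, and extend the paths independently to $\mathbb R$. This defines $B$ and $B'$.

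The process $B$ does not use the resampling indices. Given $(L_1,\dots,L_n,B)$, the process $B'$ is a standard Brownian motion. The independence assertions follow. Fluctuations within cells are $O_P(m^\eta)$ before rescaling, so

$$\sup_{|t|\le M}|Z_n(t)-Z(t)|=O_P(m^{-1/3+2\eta}).\tag{6.11}$$

*Step 4: the maximizer.* Seen from its maximum over a compact interval, Brownian motion consists of two rescaled meanders [Denisov, 1984]. The law of a meander is equivalent to that of $R$ [Imhof, 1984]. Moreover, $R_s/s^{1/2+\eta}\to\infty$ as $s\to0$ [Dvoretzky and Erdős, 1951, with time inversion]. By the Cameron–Martin theorem, therefore,

$$c_*=\inf_{|t|\le M,\ t\ne T}\frac{\hat Z(T)-\hat Z(t)}{|t-T|^{1/2+\eta}}>0$$

almost surely on $\{|T|<M\}$. The law of $(T,c_*)$ does not depend on $n$. On $\{|T|<M,\ |T_n|\le M\}$, (6.10) and (6.11) give

$$c_*|T_n-T|^{1/2+\eta}\le o_P(1)\,|T_n-T|+O_P(m^{-1/3+2\eta}).$$

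Since $|T_n-T|\le2M$, the first term on the right can be absorbed into the left side. As $M$ is arbitrary,

$$|T_n-T|=O_P\big(m^{-(1/3-2\eta)/(1/2+\eta)}\big).$$

For small enough $\eta$ this is $O_P(m^{-2/3+\delta})$. Multiplication by $r$ completes the proof. □
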